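\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Tall}{\mathcal{T}_{\mathrm{all}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tpath}{t_{\mathrm{path}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sech}{sech}

\title{Sharp mixing laws and timescale thresholds for\\
finite-state actor-critic mean dynamics}
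\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population that forgets its initial state quickly under every frozen policy
need not do so while the policy is changing. We determine the size of this gap
for finite Markov decision processes run on a rate-one Poisson clock, uniformly
in the numbers of states and actions. Suppose that each policy along a path
mixes in time $T$ when frozen, with $T$ large, and that its log-probabilities
move at speed at most $v$. The worst-case mixing time along the path is then
$\Theta(T)\,(1+v^2T^2)^{\Theta(T)}$. If all stationary policies mix in time
$T$, it is $\Theta(T)\exp(\Theta(\min\{v^2T^3,T\}))$. In both cases the
critical speed is $T^{-3/2}$. We then study average-reward actor-critic mean
dynamics with a box-confined log-linear softmax actor, bounded features and
regularized rewards, a synchronous tabular critic on timescale $\varepsilon$,
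and a state law on timescale $\delta$. If $(\varepsilon+\delta)T^2$ is below a
constant and the initial Bellman residual is of the size of the rewards, the
actor solves the policy-gradient equation up to a small defect in
$L^2(0,\infty)$, and the trajectory approaches the set of equilibria. The
exponent $2$ is optimal for every ratio $\varepsilon/\delta$: above a larger
constant, there are examples in which almost no trajectory converges.
\end{abstract}

\section{Introduction}

A recommender that is retrained while it serves traffic never shows its users
a fixed policy. The hypotheses under which such systems are analyzed
nevertheless concern fixed policies: one assumes that the user population would
equilibrate in some time $T$ if learning were stopped. To use this hypothesis
one has to know what it implies while learning continues, and how slow the
learning must be.

Prytula \cite{Pry} poses the problem in a clean form by making the state law a
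dynamical variable,
\[
\delta\dot\mu=Q_\theta^*\mu,
\]
coupled to an actor $\theta$ and a critic $w$. His reduction to the
invariant-law system uses two hypotheses, mixing for each frozen parameter and
mixing along every parameter path, and he verifies the second under a
minorization condition. He suggests that the reduction applies when mixing is
much faster than policy change, and he proposes the limit in which the critic
is also fast as an extension. In his theorems the model is fixed before
$\delta\to0$. They do not say how the two hypotheses are related, or how much
separation a given mixing time requires.

We answer these questions with three results for finite Markov decision
processes in continuous time. No constant depends on the number of states.
The first result is the worst-case law for mixing along a path
(Theorem~\ref{thm:law}). If the policies on the path have frozen mixing time at
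most $T\geq T_0$, and their log-probabilities move at speed at most $v$, the
largest possible mixing time along the path is
\[
\Theta(T)\,(1+v^2T^2)^{\Theta(T)}.
\]
If every stationary policy of the process mixes in time $T$, this growth
saturates at $e^{\Theta(T)}$. Pathwise mixing then holds at every speed, but an
exponential loss is unavoidable. Second, under a moving softmax policy the
state law tracks the invariant law to within $O(vT^{3/2})$ in Hellinger
distance after an initial layer, and the exponent is optimal
(Proposition~\ref{prop:track}). Third, we treat the average-reward system with
a boxed log-linear actor, bounded data, and a synchronous tabular critic on
timescale $\varepsilon$. If the critic starts from zero, or more generally from
a bounded Bellman residual, the condition $(\varepsilon+\delta)T^2\leq c$ gives
a reduction to policy-gradient ascent on the whole time axis and convergence to
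the set of equilibria (Theorem~\ref{thm:reduction}). The condition is sharp up
to the value of $c$ (Theorem~\ref{thm:example}).

Thus the natural criterion $vT\ll1$ is insufficient. At speed $v=T^{-5/4}$ the
policy barely changes during one mixing time, yet a population can remember its
initial state for a time $e^{c\sqrt T}$, even when no stationary policy allows
it to remember for longer than $T$. The reason is that a user observes about
$T$ actions per mixing time and can therefore detect a policy change of size
$T^{-1/2}$. A policy that moves by more than this acts as a common clock, to
which users can lock their phase.

Earlier work either assumes pathwise contraction or obtains it by perturbation.
The online MDP literature assumes a one-step contraction for every policy
\cite{EKM}. Analyses of actor-critic and SARSA compare the chain with a frozen
one \cite{KT,ZXL,WZXG,CZ}; adding the errors in total variation gives $vT^2$
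where we obtain $vT^{3/2}$. See \cite{Mit,BKN} for related perturbation and
adiabatic bounds. Merging under arbitrary switching is classical in consensus
theory, with rates that depend on the dimension and on the smallest transition
rates \cite{Mor}. Quantitative merging estimates use additional structure of
the invariant measures \cite{SZ,Mou}. It is also known that time-dependent
graphs can trap a random walk for an exponential time \cite{AKL,DHZ}. Our trap
meets the stronger requirement that every state-by-state combination of the
available kernels mixes fast. Square-root sensitivity bounds for a
\emph{fixed} perturbation come from path-space information inequalities
\cite{DKPP} and, for discounted policy gradients, from orthogonality of scores
\cite{YGL}. We combine that idea with the contraction theorem of \cite{Cohen}.
Finally, our convergence proof is a small-gain argument in the spirit of
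\cite{OG}. Its new feature is that both gains are estimated at the optimal
order in $T$.

\section{Model}

Let $S=\{1,\dots,N\}$, let $A$ be a finite action set, and let $p(j\mid i,a)$
be transition probabilities. A user carries a Poisson clock of rate one. At
each ring an action is drawn from the current policy and the state moves
according to $p$. For a stationary policy $\pi$, put
\[
P_\pi(i,j):=\sum_a\pi(a\mid i)\,p(j\mid i,a),
\qquad
Q_\pi:=P_\pi-I.
\]
Every finite continuous-time decision process takes this form once time is
measured in units of its fastest total jump rate. We write $\Delta_S$ for the
probability simplex, $^*$ for the transpose, $\ip{\mu}{f}:=\sum_i\mu_if_i$,
and $\osc f:=\max f-\min f$.

The Dobrushin coefficient of a stochastic matrix is
\[
\kappa(P):=\max_{i,j}\tfrac12|P(i,\cdot)-P(j,\cdot)|_1
=1-\min_{i,j}\sum_xP(i,x)\wedge P(j,x).
\]
It is convex and submultiplicative. Moreover
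$\osc(Pf)\leq\kappa(P)\osc f$, and $|P^*\xi|_1\leq\kappa(P)|\xi|_1$ whenever
$\sum_i\xi_i=0$. The frozen mixing time is
\[
\tmix(\pi):=\inf\{t\geq0:\kappa(e^{tQ_\pi})\leq\tfrac12\}.
\]
A \emph{path} is a measurable family $(\pi_t)_{t\geq0}$ of policies. Its
transition matrices solve $\partial_tP(s,t)=P(s,t)Q_{\pi_t}$ with $P(s,s)=I$,
and its mixing time is
\[
\tpath:=\inf\Bigl\{t\geq0:\sup_{s\geq0}\kappa(P(s,s+t))\leq\tfrac12\Bigr\}.
\]
The path has \emph{speed at most $v$} if
$\pi_t(a\mid i)\leq e^{v|t-s|}\pi_s(a\mid i)$ for all $s,t,i,a$. The value
$v=\infty$ imposes no restriction.

For the learning dynamics, fix features $\psi_{i,a}\in\R^d$, rewards $r_{i,a}$,
and an entropy weight $\tau\geq0$. We use the box and the damping of
\cite{Pry}, with the temperature absorbed into the features:
\[
\Theta:=[-R_\theta,R_\theta]^d,
\qquad
D(\theta):=\diag(R_\theta^2-\theta_k^2)_{k\leq d},
\qquad
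\pi_\theta(a\mid i)\propto e^{\psi_{i,a}\cdot\theta}.
\]
Write $P_\theta$ and $Q_\theta$ for the matrices of $\pi_\theta$, and
$\tilde r_\theta(i,a):=r_{i,a}-\tau\log\pi_\theta(a\mid i)$. For a critic
$w\in\R^N$, the Bellman residual and its gradient are
\begin{align*}
b_i(\theta,w)&:=\sum_a\pi_\theta(a\mid i)\,\tilde r_\theta(i,a)+(Q_\theta w)_i,\\
g_i(\theta,w)&:=\nabla_\theta b_i(\theta,w)
=\sum_{a,j}\pi_\theta(a\mid i)\,p(j\mid i,a)
\bigl(\tilde r_\theta(i,a)+w_j-w_i\bigr)\nabla_\theta\log\pi_\theta(a\mid i).
\end{align*}
We consider the system
\begin{equation}\label{eq:main}
\dot\theta=D(\theta)\ip{\mu}{g(\theta,w)},
\qquad
\varepsilon\dot w=b(\theta,w)-b_1(\theta,w)\mathbf 1,
\qquad
\delta\dot\mu=Q_\theta^*\mu
\end{equation}
on $X:=\Theta\times\{w:w_1=0\}\times\Delta_S$, where $\varepsilon,\delta>0$.
The actor averages the product of the temporal-difference error and the score
over the current population. The critic performs relative value iteration for
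the current policy, at the same rate in every state. Unlike the regression
critic of \cite{Pry}, it bootstraps, and so it accounts for the effect of an
action on future rewards. The box and the simplex are invariant, and the critic
equation is affine with bounded coefficients. Solutions therefore exist for all
$t\geq0$.

\begin{assumption}\label{ass:mix}
There are constants $M,T\geq1$ such that, for all $\theta\in\Theta$, $i\in S$
and $a\in A$,
\[
R_\theta\leq M,\qquad|\psi_{i,a}|\leq M,\qquad
\sum_{a'}\pi_\theta(a'\mid i)\,\tilde r_\theta(i,a')^2\leq M^2,\qquad
\tmix(\pi_\theta)\leq T.
\]
\end{assumption}

Under this assumption $|\nabla_\theta\log\pi_\theta|\leq2M$. The identity
$w=e^{TQ_\theta}w-\int_0^Te^{sQ_\theta}Q_\theta w\,ds$ gives
\begin{equation}\label{eq:resolvent}
\osc w\leq2T\osc(Q_\theta w).
\end{equation}
Hence $Q_\theta$ is invertible modulo constants. There is a unique invariant
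law $\mu_\theta$, and a unique $w_\theta$ with first coordinate zero for which
$b(\theta,w_\theta)$ is constant. Both are smooth in $\theta$. The regularized
average reward of $\pi_\theta$ is
\begin{equation}\label{eq:J}
J(\theta)=\ip{\mu_\theta}{b(\theta,w)}\qquad\text{for every }w.
\end{equation}
Differentiation at $w=w_\theta$ gives
$\nabla J(\theta)=\ip{\mu_\theta}{g(\theta,w_\theta)}$. The reduced equation is
thus $\dot\theta=D(\theta)\nabla J(\theta)$, and the equilibria of
\eqref{eq:main} form the set
\[
\cE:=\{(\theta,w_\theta,\mu_\theta):D(\theta)\nabla J(\theta)=0\}.
\]

\section{Pathwise mixing}

We begin with the population alone and take $\delta=1$. Let $\cT(T,v)$ be the
supremum of $\tpath$ over all finite decision processes and all paths of speed
at most $v$ with $\tmix(\pi_t)\leq T$ for every $t$. Let $\Tall(T,v)$ be the
same supremum restricted to processes in which \emph{every} stationary policy
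has $\tmix\leq T$. Clearly $\Tall\leq\cT$.

Our tool for comparing a moving policy with a frozen one is relative entropy.
We allow the frozen chain to run on a faster clock, since this is the cheaper
comparison when the policy moves quickly.

\begin{lemma}\label{lem:kl}
Let $\bar\pi$ be a stationary policy with
$e^{-\ell}\bar\pi\leq\pi_t\leq e^{\ell}\bar\pi$ for $t\in[s,s+L]$. Then, for
every $\lambda\geq1$ and $\mu\in\Delta_S$,
\[
\KL\bigl(e^{\lambda LQ_{\bar\pi}^*}\mu\,\big\|\,P(s,s+L)^*\mu\bigr)
\leq\lambda L\Bigl(\log\lambda+\frac{\ell^2}{2}\Bigr).
\]
\end{lemma}

\begin{proof}
Compare two laws for the ring times $\sigma_k$, actions $a_k$ and states $x_k$
on $[s,s+L]$, both with $x_0\sim\mu$. The first uses clock rate $\lambda$ and
policy $\bar\pi$. The second uses rate one and the path. On a history with $n$
rings, the log-likelihood ratio is
\[
n\log\lambda-(\lambda-1)L
+\sum_{k=1}^n\log\frac{\bar\pi(a_k\mid x_{k-1})}{\pi_{\sigma_k}(a_k\mid x_{k-1})}.
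\]
Under the first law, condition on the clock and on the history before ring $k$,
and let $Y$ be the $k$th summand. Then $|Y|\leq\ell$, and Hoeffding's lemma
gives $1=\E e^{-Y}\leq e^{-\E Y+\ell^2/2}$. Thus $\E Y\leq\ell^2/2$. The mean
of $n$ is $\lambda L$, so the stated bound holds for the laws of the histories.
Passing to the final state can only decrease relative entropy.
\end{proof}

\begin{theorem}\label{thm:law}
There are absolute constants $c,C,T_0>0$ such that the following holds.
\begin{enumerate}
\item[(a)] For $T\geq T_0$ and $0\leq v<\infty$,
\[
cT(1+v^2T^2)^{cT}\leq\cT(T,v)\leq CT(1+v^2T^2)^{CT}.
\]
\item[(b)] For $T\geq T_0$ and $0\leq v\leq\infty$,
\[
cT\,e^{c\min\{v^2T^3,\,T\}}\leq\Tall(T,v)\leq CT\,e^{C\min\{v^2T^3,\,T\}}.
\]
\item[(c)] If $T\geq1$ and every deterministic stationary policy has
$\tmix\leq T$, then every path satisfies $\tpath\leq16\,T\,e^{T+4\sqrt T}$.
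\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds we use a consequence of submultiplicativity:
\begin{equation}\label{eq:blocks}
\sup_s\kappa(P(s,s+L))\leq1-m
\quad\Longrightarrow\quad
\tpath\leq2L/m.
\end{equation}

\emph{Upper bound in (a).}
Put $\lambda:=(1+v^2T^2)^{1/2}$, $L:=T/\lambda$ and $k:=T\log(1+v^2T^2)$. Fix
$s$, and let $p_i$ and $q_i$ be the $i$th rows of $e^{TQ_{\pi_s}}$ and
$P(s,s+L)$. Apply Lemma~\ref{lem:kl} with $\bar\pi=\pi_s$ and $\ell=vL$. Since
\[
\ell^2=\frac{v^2T^2}{1+v^2T^2}\leq\log(1+v^2T^2),
\]
we obtain $\KL(p_i\|q_i)\leq k$. The negative part of $\log(p_i/q_i)$ has
$p_i$-mean at most one, so the positive part has mean at most $k+1$. By
Markov's inequality, $q_i\geq e^{-8(k+1)}p_i$ outside a set of $p_i$-mass at
most $1/8$. As $p_i\wedge p_j$ has mass at least $1/2$, it follows that
$q_i\wedge q_j$ has mass at least $\frac14e^{-8(k+1)}$. By \eqref{eq:blocks},
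\[
\tpath\leq8e^8\,T(1+v^2T^2)^{8T}.
\]

\emph{Part (c).}
We show that if a path keeps two users apart, then so does a single
deterministic policy. Put $L:=T+\sqrt T$ and $\lambda:=(\log8)/\sqrt T$. After
shifting the path we may take $s=0$. Fix $i\neq j$, let $q_i,q_j$ be the
corresponding rows of $P(0,L)$, and set
\[
B_i:=\{x:q_i(x)\geq q_j(x)\},\qquad B_j:=S\setminus B_i,\qquad
m:=q_i(B_j)+q_j(B_i).
\]
Thus $m$ is the mass of $q_i\wedge q_j$. Let $\zeta_i\geq0$ be the first time
at which the user is outside $B_i$, and define $\zeta_j$ in the same way. After
$\zeta_i$ the clock is silent for a time $L$ with probability $e^{-L}$.
Therefore $\PP_i(\zeta_i\leq L)\leq e^Lq_i(B_j)$, and likewise for $j$. This
gives
\begin{equation}\label{eq:exit}
\E_ie^{-\lambda\zeta_i}+\E_je^{-\lambda\zeta_j}\leq e^Lm+2e^{-\lambda L}.
\end{equation}

By the contraction principle there is a unique $u\in\R^N$ with
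\[
u=1\ \text{ off }B_i,
\qquad
(1+\lambda)u(x)=\min_a\sum_yp(y\mid x,a)u(y)\ \text{ for }x\in B_i.
\]
For every policy, $Q_\pi u\geq\lambda u$ on $B_i$. If $x(t)$ denotes the state
of the user, then $e^{-\lambda(t\wedge\zeta_i)}u(x(t\wedge\zeta_i))$ is a
bounded submartingale under any path. Hence $u(i)\leq\E_ie^{-\lambda\zeta_i}$,
with equality under a stationary policy that takes minimizing actions on $B_i$.
The same holds for $B_j$. Since the two sets are disjoint, one deterministic
policy $\bar\pi$ is minimizing on both, and \eqref{eq:exit} remains true under
$\bar\pi$. Write $\bar\PP$ for probabilities under this policy. Its rows $i$
and $j$ at time $T$ overlap by at least $1/2$, so
\[
\tfrac12\leq\bar\PP_i(\zeta_i\leq T)+\bar\PP_j(\zeta_j\leq T)
\leq e^{\lambda T}\bigl(e^Lm+2e^{-\lambda L}\bigr)
=e^{\lambda T+L}m+\tfrac14.
\]
Thus $m\geq\frac14e^{-T-4\sqrt T}$, and \eqref{eq:blocks} proves (c). The upper
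bound in (b) follows from (c) and the upper bound in (a).

\emph{Lower bound in (b).}
A two-state chain with one action and flip probability $(\log2)/(2T)$ shows
that $\Tall(T,v)\geq T$. For the exponential factor, let $n$ be even and
$A=\{-1,+1\}$. The user runs successive \emph{laps} from a base state $o$. The
first $n$ actions of a lap are votes. Their outcome is $\varsigma=+1$ if their
sum is nonnegative, and $\varsigma=-1$ otherwise. At the $n$th ring an
independent uniform $U\in\{n+1,\dots,2n\}$ is drawn, and the total length of
the lap is set to $40n+\varsigma U$ rings. The remaining actions have no
effect. Formally, a state is a pair $(k,z)$. Here $k$ is the \emph{age}, the
number of rings since the lap began, and $z$ is the current sum of votes if
$k<n$ and the lap length if $k\geq n$. When the age reaches the lap length, the
state becomes $o=(0,0)$.

We first check that all stationary policies mix in time $O(n)$. Under such a
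policy $\pi$ the laps are independent and identically distributed. One value of
$\varsigma$ has probability at least $1/2$, so the lap length takes each of $n$
consecutive values with probability at least $1/(2n)$. For any integer
$|e|\leq n/2$, two laps can therefore be coupled so that their lengths differ
by $e$ with probability at least $1/4$. Two copies of the jump chain, started
anywhere, first visit $o$ at steps between $0$ and $42n$. The next $84$ laps
cancel the difference between these steps with probability at least $4^{-84}$,
and after that the copies can use identical laps. Hence
$\kappa(P_\pi^{85\cdot42n})\leq1-4^{-84}$, and $\kappa(P_\pi^{C_1n})\leq1/4$
for an absolute integer $C_1$. By Markov's inequality, ring number $C_1n$ comes
later than time $4C_1n$ with probability at most $1/4$. Thus
$\tmix(\pi)\leq4C_1n$. We let $n$ be the largest even integer with
$4C_1n\leq T$.

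Now take the path
\[
\pi_t(a\mid x)\propto e^{a\theta(t)},
\qquad
\theta(t):=-\alpha\sin\frac{\pi t}{10n},
\qquad
\alpha:=\min\{1,vn\}.
\]
Its speed is at most $2\max|\dot\theta|\leq v$. Modulo $20n$, the mean action
$\tanh\theta(t)$ is at most $-\alpha/4$ on $[n,9n]$ and at least $\alpha/4$ on
$[-9n,-n]$. A late user thus tends to vote for a short lap, and an early user
for a long one.

Consider a lap that begins at a time $t_0\in\phi+20n\Z$ with phase
$|\phi|\leq6n$. Call it \emph{regular} if
\begin{enumerate}
\item[(i)] for every $k$, its $k$th ring occurs within $n$ of $t_0+k$; and
\item[(ii)] $\varsigma=-1$ in case $\phi\geq3n$, and $\varsigma=+1$ in case
$\phi\leq-3n$.
\end{enumerate}
A lap has at most $42n$ rings. By the maximal form of Chernoff's bound, (i)
fails with probability at most $2e^{-c_1n}$, where $c_1\in(0,1/32]$ is
absolute. If the $n$th ring comes by time $t_0+2n$, then modulo $20n$ the votes
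are cast in $[3n,8n]$ in the first case of (ii), and in $[-6n,-n]$ in the
second. Given the clock they are independent, so Hoeffding's inequality bounds
the probability of the wrong outcome by $e^{-n\alpha^2/32}$. Conditionally on
the past, the lap is therefore irregular with probability at most
\[
\rho:=3e^{-c_1n\alpha^2}.
\]
After a regular lap, the next one begins at $t_0-\phi+40n+\phi'$, where
$|\phi'-\phi-\varsigma U|\leq n$. If $|\phi|<3n$, then $|\phi'|\leq6n$. If
$\phi\geq3n$, then $\phi-3n\leq\phi'\leq\phi$, and the case $\phi\leq-3n$ is
symmetric. In all cases $|\phi'|\leq6n$.

At time zero, start one user at $o$ and another at $(22n,42n)$. Except with
probability $\rho$, the second reaches $o$ within $n$ of time $20n$. While
their laps are regular, the two users begin lap $m=0,1,\dots$ within $6n$ of
$40nm$ and of $40nm+20n$, respectively. Let $m\geq1$ and
$t_m:=40nm+10n$. At time $t_m$ the first user has spent between $4n$ and $16n$
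in lap $m$, and has age at most $17n$. The second has spent between $24n$ and
$36n$ in lap $m-1$, and has age at least $23n$. Consequently
\begin{equation}\label{eq:apart}
\kappa(P(0,t_m))\geq1-2(m+1)\rho.
\end{equation}
If $\rho\leq1/16$, take $m=\lfloor1/(16\rho)\rfloor$. The right side is then at
least $3/4$, so $\tpath\geq t_m\geq n/\rho$. If $\rho>1/16$, then
$T\geq n/(16\rho)$. In either case
\[
\Tall(T,v)\geq\frac{n}{48}\,e^{c_1\min\{v^2n^3,\,n\}},
\]
which proves (b) because $n$ is comparable to $T$.

\emph{Lower bound in (a).}
When $vT$ is bounded by an absolute constant, the claim follows from (b). We
may thus assume $vT\geq28800^2$. Put
\[
n:=\lfloor T/16\rfloor,\qquad
\rho:=\Bigl(\frac{900}{vn}\Bigr)^n,\qquad
t_*:=\frac1{64\rho},\qquad
A:=\{0,1,\dots,\lceil vt_*/2\rceil\}.
\]
Since $n\geq T/32$, we have $t_*\geq(vT)^{T/64}/64$, which exceeds $2T$ for
$T\geq T_0$. A state consists of a binary label and the last $2n$ actions
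$a_1,\dots,a_{2n}$, oldest first. At each ring this word is updated, and the
label is redrawn uniformly if the new word satisfies
\[
\Sigma:=\sum_{l=1}^n(a_{n+l}-a_l)\leq0.
\]
Under a stationary policy that ignores the state, $\Sigma$ is symmetric on a
fresh word. Two users who share actions and redraws then agree after $4n$ rings
with probability at least $3/4$. As above, every such policy has
$\tmix\leq16n\leq T$.

We let the actions record the time:
\[
\pi_t(a\mid x)\propto\exp\bigl(-|a-\tfrac v2\min\{t,t_*\}|\bigr).
\]
This path has speed at most $v$. For $t\leq t_*$ the normalizing sum is at
least $e^{-1/2}$, so
\[
\sum_a\pi_t(a\mid x)\,e^{\pm(a-vt/2)/2}\leq\frac{2e^{1/2}}{1-e^{-1/2}}<9.
\]
Fix $2n$ consecutive ring indices, and let $\sigma_1<\dots<\sigma_{2n}$ be the
times of these rings. For $l\leq n$, the gap $\sigma_{l+1}-\sigma_l$ occurs $l$
times in $\sum_{k\leq n}(\sigma_{n+k}-\sigma_k)$. Bounding the indicator of
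$\{\Sigma\leq0\}$ by $e^{-\Sigma/2}$ and conditioning on the clock, we get
\[
\PP(\Sigma\leq0,\ \sigma_{2n}\leq t_*)
\leq81^n\,\E\exp\Bigl(-\frac v4\sum_{k\leq n}(\sigma_{n+k}-\sigma_k)\Bigr)
\leq81^n\prod_{l=1}^n\frac{4}{vl}\leq\rho.
\]
The probability of fewer than $2n$ rings by time $16n$ is at most $1/8$, and so
is the probability of more than $8t_*$ rings by time $t_*$. The label is
therefore redrawn during $(16n,t_*]$ with probability at most
$1/4+8t_*\rho=3/8$. Take the law of the word at time $16n$ and attach either
label to it. At time $t_*$ the two resulting laws are at total variation
distance at least $5/8$. Hence $\tpath\geq t_*-16n\geq(vT)^{T/64}/128$, which
implies the lower bound in (a).
\end{proof}

\begin{remark}
Under the hypothesis of (c), the pathwise assumption
\cite[Assumption~7]{Pry} holds for every family of policies, with
$C_{\mathrm{path}}=2$ and
$\gamma_{\mathrm{path}}=(\log2)/(16Te^{T+4\sqrt T})$. The lap process shows
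that an exponentially small rate is unavoidable, already for two actions and a
softmax parameter in $[-1,1]$. Some randomness in the clock is needed for (c).
If the rings come at integer times and the votes are chosen deterministically
by the sign of $\theta(t)$, every lap is regular and the two users never merge.
\end{remark}

\section{Stationary distribution under a moving policy}

Theorem~\ref{thm:law} shows that $T^{-3/2}$ is the largest speed at which the
population is sure to forget its past on the frozen timescale. We next show
that below this speed it also stays close to the current invariant law. The
appropriate metric is the Hellinger distance $H(p,q):=|\sqrt p-\sqrt q|_2$. We
use the standard bounds $H^2\leq\KL$ and $\frac12|p-q|_1\leq H\leq\sqrt2$, and
the Cauchy--Schwarz estimate
\begin{equation}\label{eq:hell}
|\ip{p-q}{f}|^2\leq2H(p,q)^2\,\ip{p+q}{|f|^2}.
\end{equation}
The last inequality involves only second moments of $f$, which will be
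essential in the next section.

\begin{proposition}\label{prop:track}
Under Assumption~\ref{ass:mix},
\begin{equation}\label{eq:static}
H(\mu_\theta,\mu_{\bar\theta})\leq5M\sqrt T\,|\theta-\bar\theta|
\qquad\text{for all }\theta,\bar\theta\in\Theta.
\end{equation}
Let $\theta(t)\in\Theta$ be absolutely continuous, let $\mu(t)\in\Delta_S$
solve $\delta\dot\mu=Q_{\theta(t)}^*\mu$, and put
$h(t):=H(\mu(t),\mu_{\theta(t)})$. For $0\leq t-s\leq\delta T$,
\begin{equation}\label{eq:step}
h(t)\leq\varrho\,h(s)+7M\sqrt T\int_s^t|\dot\theta|,
\end{equation}
where $\varrho=2^{-1/2}$ if $t-s=\delta T$, and $\varrho=1$ otherwise. In
particular, if $|\dot\theta|\leq V$, then for all $t\geq0$,
\begin{equation}\label{eq:track}
h(t)\leq2^{-\lfloor t/(\delta T)\rfloor/2}\,h(0)+24MV\delta\,T^{3/2}.
\end{equation}
\end{proposition}

\begin{proof}
We need the contraction inequality
\begin{equation}\label{eq:sdpi}
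H(P^*p,P^*q)^2\leq\kappa(P)\,H(p,q)^2,
\end{equation}
a case of a theorem of Cohen et al.\ \cite{Cohen}. We recall a proof. If $\xi$
has nonpositive total mass, choose $0\leq\xi'\leq\xi_-$ with the same mass as
$\xi_+$. Then
$|(P^*\xi)_+|_1\leq\frac12|P^*(\xi_+-\xi')|_1\leq\kappa(P)|\xi_+|_1$. Apply
this to $\xi=up-q$ and $\xi=uq-p$ for $0<u<1$, and use the identity
\[
(\sqrt x-\sqrt y)^2=\frac12\int_0^1\bigl[(ux-y)_++(uy-x)_+\bigr]u^{-3/2}\,du.
\]

By \eqref{eq:sdpi} and Lemma~\ref{lem:kl} with $\lambda=1$ and
$\ell=2M|\theta-\bar\theta|$,
\begin{align*}
H(\mu_\theta,\mu_{\bar\theta})
&\leq H(\mu_\theta,e^{TQ_\theta^*}\mu_{\bar\theta})
+H(e^{TQ_\theta^*}\mu_{\bar\theta},e^{TQ_{\bar\theta}^*}\mu_{\bar\theta})\\
&\leq2^{-1/2}H(\mu_\theta,\mu_{\bar\theta})+M\sqrt{2T}\,|\theta-\bar\theta|.
\end{align*}
This gives \eqref{eq:static}. For \eqref{eq:step}, put
$\bar\mu:=\exp(\delta^{-1}(t-s)Q_{\theta(s)}^*)\mu(s)$ and write
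\[
h(t)\leq H(\mu(t),\bar\mu)+H(\bar\mu,\mu_{\theta(s)})
+H(\mu_{\theta(s)},\mu_{\theta(t)}).
\]
Lemma~\ref{lem:kl} bounds the first term by $M\sqrt{2T}\int_s^t|\dot\theta|$.
The second is at most $\varrho\,h(s)$ by \eqref{eq:sdpi}, and the third is
bounded by \eqref{eq:static}. Iterating \eqref{eq:step} backward from $t$ and
using $7/(1-2^{-1/2})<24$ yields \eqref{eq:track}.
\end{proof}

\begin{remark}
For generators induced by a softmax policy, \eqref{eq:track} gives the
state-law estimate of \cite[Theorem~8]{Pry} without a pathwise hypothesis,
with the initial defect measured in Hellinger distance. The exponent $3/2$
cannot be lowered. Indeed, take the lap process with $v=\Lambda T^{-3/2}$ and
$\Lambda$ a large constant. By \eqref{eq:apart}, two populations are still at
total variation distance $3/4$ at time $20T$, so they cannot both be near
$\mu_{\theta(20T)}$.
\end{remark}

\section{Fast-slow reduction}

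We now close the loop. The actor in \eqref{eq:main} departs from the policy
gradient because the population lags and because the critic lags. Each lag is
driven by the motion of the actor. The difficulty is that $g$ can be of order
$T$ at individual states, so uniform bounds give the wrong threshold. We show
that its mean square, averaged over a mixing time, is only of order $T$. This
is a time-dependent form of the total-variance bound for value functions
\cite{AMK}. Each feedback gain is then of order $T^{1/2}\cdot T^{3/2}$ times
the corresponding timescale. We write $|y|_D^2:=y\cdot D(\theta)y$.

\begin{theorem}\label{thm:reduction}
Let Assumption~\ref{ass:mix} hold. There are $c,C>0$, depending only on $M$,
with the following property. Suppose that
\[
\eta:=(\varepsilon+\delta)T^2\leq c,
\]
and let $(\theta,w,\mu)$ solve \eqref{eq:main} with
$\osc b(\theta(0),w(0))\leq2M$. This condition holds for all $\theta(0)$ and
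$\mu(0)$ when $w(0)=0$. Then
\begin{align}
\int_0^\infty|\dot\theta-D(\theta)\nabla J(\theta)|^2\,dt&\leq C\eta,
\label{eq:defect}\\
\int_0^\infty|\nabla J(\theta)|_D^2\,dt
&\leq2\Bigl(\max_\Theta J-J(\theta(0))\Bigr)+C\eta,
\label{eq:ascent}
\end{align}
and the distance from $(\theta(t),w(t),\mu(t))$ to $\cE$ tends to zero.
\end{theorem}

\begin{proof}
Throughout, $C$ depends only on $M$, and $\eta\leq1$. Put
$\beta(t):=\osc b(\theta(t),w(t))$, and let $[0,t_1)$ be the maximal interval
on which $\beta<2M+1$. On this interval $\osc(Q_\theta w)\leq\beta+2M$. Since
$Q_\theta w$ has $\mu_\theta$-mean zero and $w_1=0$, \eqref{eq:resolvent} and
the critic equation give
\begin{equation}\label{eq:apriori}
|Q_\theta w|_\infty\leq C,\qquad|w|_\infty\leq CT,\qquad
\varepsilon|\dot w|_\infty\leq\beta\leq C.
\end{equation}

\emph{A mean-square bound.}
With products taken coordinatewise, let
\[
\Gamma:=Q_\theta(w^2)-2wQ_\theta w,
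\qquad\text{so that}\qquad
\Gamma_i=\sum_jP_\theta(i,j)(w_j-w_i)^2.
\]
Jensen's inequality gives $|g_i|^2\leq8M^2(M^2+\Gamma_i)$. Let
$\nu(t)\in\Delta_S$ solve $\sigma\dot\nu=Q_{\theta(t)}^*\nu$ on an interval
$I\subset[0,t_1)$, where $\sigma\neq0$ may have either sign. Then
\[
\sigma\frac{d}{dt}\ip{\nu}{w^2}=\ip{\nu}{\Gamma+2wQ_\theta w+2\sigma w\dot w}.
\]
Integrating and using \eqref{eq:apriori}, we obtain
\begin{equation}\label{eq:energy}
\int_I\ip{\nu}{|g|^2}
\leq C\Bigl(|\sigma|T^2+T|I|+\frac{|\sigma|T}{\varepsilon}\int_I\beta\Bigr).
\end{equation}
For the invariant law,
$\ip{\mu_\theta}{\Gamma}=-2\ip{\mu_\theta}{wQ_\theta w}$, and hence
\begin{equation}\label{eq:stat}
\ip{\mu_\theta}{|g|^2}\leq CT.
\end{equation}

\emph{The lag of the critic.}
For $t<t_1$, put $s:=\max\{0,t-\varepsilon T\}$ and
$a(t):=(\int_s^t|\dot\theta|^2)^{1/2}$. Since
$|\dot\theta|^2\leq C\ip{\mu}{|g|^2}$, inequality \eqref{eq:energy} with
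$\nu=\mu$ and $\sigma=\delta$ gives
\begin{equation}\label{eq:a}
a(t)^2\leq C\eta.
\end{equation}
The residual satisfies $\dot b=\varepsilon^{-1}Q_\theta b+g\cdot\dot\theta$.
For each state $i$, let $\nu^i$ solve $-\varepsilon\dot\nu^i=Q_\theta^*\nu^i$
on $[s,t]$, with $\nu^i(t)$ the unit mass at $i$. This is the law of a user who
follows the policy path in reverse, so it stays in $\Delta_S$. By duality,
\[
b_i(t)=\ip{\nu^i(s)}{b(s)}+\int_s^t\ip{\nu^i}{g}\cdot\dot\theta.
\]
By Cauchy--Schwarz and \eqref{eq:energy} with $\sigma=-\varepsilon$, the
integral is at most $C\sqrt\varepsilon\,Ta(t)$ in absolute value.

Suppose that $t-s=\varepsilon T$. On $[s,t]$ the parameter moves by at most
$\sqrt{\varepsilon T}\,a(t)$. By Lemma~\ref{lem:kl} and \eqref{eq:a}, the
Hellinger distance from $\nu^i(s)$ to the $i$th row of $e^{TQ_{\theta(t)}}$ is
at most $C\sqrt\varepsilon\,Ta(t)\leq C\eta$. For small $\eta$ it follows that
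$\frac12|\nu^i(s)-\nu^j(s)|_1\leq\frac34$ for all $i,j$. Set
$\beta(t):=\frac43\beta(0)$ for $t<0$, which covers the case
$t<\varepsilon T$. We have shown that, for all $t\in[0,t_1)$,
\begin{equation}\label{eq:beta}
\beta(t)\leq\tfrac34\beta(t-\varepsilon T)+C\sqrt\varepsilon\,Ta(t).
\end{equation}
Iteration and \eqref{eq:a} give $\beta(t)\leq\beta(0)+C\eta\leq2M+\frac12$ for
small $\eta$. Therefore $t_1=\infty$.

Now let $I\subset[0,\infty)$ be any compact interval, with left endpoint $t_0$.
Its translate $I-\varepsilon T$ lies in $I\cup[t_0-\varepsilon T,t_0]$. Taking
norms in \eqref{eq:beta} and using Fubini's theorem, we find for $q=1,2$ that
\begin{equation}\label{eq:Lq}
\begin{aligned}
\|\beta\|_{L^q(I)}&\leq C(\varepsilon T)^{1/q}+C\sqrt\varepsilon\,T\|a\|_{L^q(I)},\\
\|a\|_{L^2(I)}^2&\leq\varepsilon T\Bigl(a(t_0)^2+\int_I|\dot\theta|^2\Bigr).
\end{aligned}
\end{equation}
With $q=2$ and $I=[0,t]$, this yields
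\begin{equation}\label{eq:gain1}
T\int_0^t\beta^2\leq C\eta+C\eta^2\int_0^t|\dot\theta|^2.
\end{equation}

\emph{The lag of the population.}
Let $I_k:=[k\delta T,(k+1)\delta T]$ and $E_k:=\int_{I_k}\ip{\mu}{|g|^2}$. By
\eqref{eq:Lq} with $q=1$, Cauchy--Schwarz and \eqref{eq:a},
\[
\frac1{\varepsilon T}\int_{I_k}\beta
\leq C+C\sqrt\delta\,T(\eta+E_k)^{1/2}\leq C\bigl(1+\sqrt{E_k}\bigr).
\]
Then \eqref{eq:energy} gives $E_k\leq C\delta T^2(1+\sqrt{E_k})$. Because
$\delta T^2\leq1$, this implies first $E_k\leq C$ and then
$E_k\leq C\delta T^2$. Together with \eqref{eq:hell} and \eqref{eq:stat}, it
gives
\[
\int_{I_k}|\ip{\mu-\mu_\theta}{g}|^2\leq C\delta T^2\sup_{I_k}h^2.
\]
Put $h_k:=h(k\delta T)$ and $y_k:=\sqrt\delta\,T\|\dot\theta\|_{L^2(I_k)}$. By
\eqref{eq:step},
\begin{equation}\label{eq:hk}
h_{k+1}\leq2^{-1/2}h_k+Cy_k,\qquad\sup_{I_k}h\leq h_k+Cy_k.
\end{equation}
Minkowski's inequality and $h_0\leq\sqrt2$ give
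$\sum_{k<n}\sup_{I_k}h^2\leq C+C\sum_{k<n}y_k^2$. Hence, for $t=n\delta T$,
\begin{equation}\label{eq:gain2}
\int_0^t|\ip{\mu-\mu_\theta}{g}|^2\leq C\eta+C\eta^2\int_0^t|\dot\theta|^2.
\end{equation}

\emph{Closing the loop.}
Let $G:=\ip{\mu}{g}$ and $e:=G-\nabla J(\theta)$. Differentiating \eqref{eq:J}
at fixed $w$ gives the average-reward form of the identity of \cite{WKGS},
\[
\nabla J(\theta)=\ip{\mu_\theta}{g}+\sum_ib_i\nabla_\theta\mu_\theta(i).
\]
By \eqref{eq:static}, the last sum has norm at most $5M\sqrt T\beta$. Thus
\eqref{eq:gain1}, \eqref{eq:gain2} and $|\dot\theta|^2\leq M^2|G|_D^2$ imply,
for $t=n\delta T$,
\begin{equation}\label{eq:e}
\int_0^t|e|^2\leq C\eta+C\eta^2\int_0^t|G|_D^2.
\end{equation}
On the other hand,
\[
2\frac{d}{dt}J(\theta)=|\nabla J|_D^2+|G|_D^2-|e|_D^2,
\qquad|e|_D^2\leq M^2|e|^2.
\]
For small $\eta$ we can absorb the last term of \eqref{eq:e}. Letting
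$n\to\infty$, we obtain
\[
\int_0^\infty\Bigl(|\nabla J|_D^2+\tfrac12|G|_D^2\Bigr)
\leq2\Bigl(\max_\Theta J-J(\theta(0))\Bigr)+C\eta.
\]
This proves \eqref{eq:ascent}. Since $|J|\leq M$, substitution into
\eqref{eq:e} proves \eqref{eq:defect}.

Finally, $\dot\theta\in L^2(0,\infty)$, so $a(t)\to0$ and $y_k\to0$. By
\eqref{eq:beta} and \eqref{eq:hk}, $\beta(t)\to0$ and $h(t)\to0$. Inequality
\eqref{eq:resolvent} gives $|w-w_\theta|_\infty\leq2T\beta\to0$. Moreover
$\theta$ is uniformly continuous, so the integrable function
$|\nabla J(\theta(t))|_D^2$ tends to zero. Compactness of $\Theta$ completes
the proof.
\end{proof}

\begin{remark}
The exact reduced flow satisfies \eqref{eq:ascent} without the factor $2$ and
the term $C\eta$. Below the threshold, the coupled system therefore keeps the
$O(1/t)$ stationarity rate of gradient ascent. No concavity of $J$, feature
richness, or lower bound on state probabilities is involved.
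\end{remark}

\section{A shift-register example}

We show that the threshold in Theorem~\ref{thm:reduction} has the right order,
using a user who remembers only the last $3n$ actions. Let $n$ be odd and
$A=\{-1,+1\}$, and take $S=\{-1,+1\}^{3n}$. Action $a$ sends $x$ to
$(a,x_1,\dots,x_{3n-1})$. Set $d=R_\theta=\tau=1$ and $\psi_{x,a}=a$. Let
$m_1,m_2,m_3\in\{-1,+1\}$ be the majority signs of the first, second and third
blocks of $n$ coordinates, and let
\[
r_{x,a}=f(x):=\tfrac12m_1(x)\bigl(m_2(x)-m_3(x)\bigr).
\]

The policy ignores the state, so the initial state is erased after $3n$ rings.
By Markov's inequality, both the frozen and the pathwise mixing times of this
family are at most $6n$. Assumption~\ref{ass:mix} holds with $M=4$ and $T=6n$.
Under $\mu_\theta$ the coordinates are independent and identically distributed,
so $\ip{\mu_\theta}{f}=0$. Hence $J$ is the entropy of the policy, and for
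every $n$ the reduced equation is
\begin{equation}\label{eq:reduced}
\dot\theta=-(1-\theta^2)\,\theta\sech^2\theta.
\end{equation}
All its interior solutions converge to the maximizer $\theta=0$.

\begin{theorem}\label{thm:example}
Let $n>120$ be odd and $T=6n$. If $(\varepsilon+\delta)T^2\geq8640$, then for
Lebesgue-almost every initial datum in $X$, the parameter $\theta(t)$ has no
limit and the solution of \eqref{eq:main} does not approach $\cE$.
\end{theorem}

The initial data allowed in Theorem~\ref{thm:reduction} form a set with
nonempty interior, so the conclusion applies to almost all of them.

\begin{proof}
The set $\cE$ consists of three points, with $\theta\in\{-1,0,1\}$. We show
that the middle one, $(0,w_0,\mu_0)$, is linearly unstable. Here $\mu_0$ is the
uniform law. Write $P_\theta=P_0+(\tanh\theta)P'$. The actor equation becomes
\[
\dot\theta=(1-\theta^2)\sech^2\theta\,\bigl(\ip{\mu}{P'w}-\theta\bigr).
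\]
Since $P'\mathbf 1=0$, we may regard the critic modulo constants. The
linearized system is
\[
\dot\vartheta=-\vartheta+\ip{\xi}{P'w_0}+\ip{\mu_0}{P'\omega},\quad
\varepsilon\dot\omega=Q_0\omega+\vartheta P'w_0,\quad
\delta\dot\xi=Q_0^*\xi+\vartheta(P')^*\mu_0.
\]
Solving the last two equations for a mode $e^{zt}$, we see that $z>0$ is an
eigenvalue whenever
\begin{equation}\label{eq:char}
z+1=\Phi(\varepsilon z)+\Phi(\delta z),
\qquad
\Phi(s):=\ip{\mu_0}{P'(s-Q_0)^{-1}P'w_0}.
\end{equation}

To compute $\Phi$, expand $f=\sum_B\hat f(B)\chi_B$, where
$\chi_B(x):=\prod_{k\in B}x_k$. If $1\notin B$, then $P_0\chi_B=\chi_{B-1}$ and
$P'\chi_B=0$. If $1\in B$, then $P_0\chi_B=0$ and
$P'\chi_B=\chi_{(B\setminus\{1\})-1}$. Thus
$\ip{\mu_0}{P'P_0^lP'P_0^k\chi_B}$ equals one if $B=\{k+1,k+l+2\}$, and zero
otherwise. With $y:=(1+s)^{-1}$, we have
$(s-Q_0)^{-1}=\sum_{l\geq0}y^{l+1}P_0^l$, and $w_0=\sum_{k\geq0}P_0^kf$ modulo
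constants. Therefore
\[
\Phi(s)=\sum_{i<j}\hat f(\{i,j\})\,y^{j-i}.
\]
A majority sign has mean zero, and its correlation with each of its $n$
arguments is
\[
c_n=2^{-(n-1)}\binom{n-1}{(n-1)/2}\geq(2n)^{-1/2}.
\]
It follows that
\[
\Phi(s)=\frac{c_n^2}{2}\,(1-y^n)\sum_{i=1}^n\sum_{j=n+1}^{2n}y^{j-i}\geq0.
\]
At $s=1/n$ we have $e^{-1}\leq y^n\leq\frac12$, so
$\Phi(1/n)\geq n/(8e^2)\geq n/60$.

Put $z_0:=1/(n\max\{\varepsilon,\delta\})$. The hypothesis gives
$\max\{\varepsilon,\delta\}\geq120/n^2$, and hence
\[
z_0+1\leq\frac n{120}+1<\frac n{60}\leq\Phi(\varepsilon z_0)+\Phi(\delta z_0).
\]
Since $\Phi$ is bounded, \eqref{eq:char} has a root $z>z_0$.

By the center-stable manifold theorem \cite[Theorem~III.7]{Shub}, the points
whose forward orbits stay near this equilibrium lie in a $C^1$ manifold of
positive codimension. The time-$k$ maps are local diffeomorphisms, so the
initial data whose solutions converge to it form a null set. A solution with
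$|\theta(0)|<1$ cannot converge to a boundary equilibrium, because
$\dot\theta$ points strictly inward at nearby interior points. Thus almost
every solution converges to no equilibrium. As $\cE$ is finite, such a solution
does not approach $\cE$.

If $\theta(t)$ had a limit, the equations for $w$ and $\mu$ would be affine
with coefficients converging to those of an exponentially stable system. The
whole solution would then converge, necessarily to an equilibrium.
\end{proof}

\begin{remark}\label{rem:source}
The same register exhibits the scale $T^{-3/2}$ in the system of \cite{Pry}
itself. Take zero critic features there, and rewards $r_{x,a}=aF(x)$ with
$F:=\frac12(m_1-m_2)$. The critic decouples and decays, the actor equation is
\[
\dot\theta=(1-\theta^2)\sech^2\theta\,\bigl(\ip{\mu}{F}-\theta\bigr),
\]
and the reduced actor equation is again \eqref{eq:reduced}. The computation
above gives the characteristic equation
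\[
z+1=\ip{\mu_0}{P'(\delta z-Q_0)^{-1}F}
=\frac{c_n}{2}(1-y^n)\sum_{i=1}^ny^i,
\qquad y=(1+\delta z)^{-1}.
\]
At $z=1/(n\delta)$ the right side is at least $\sqrt n/16$. If $n>1024$ and
$\delta\geq32n^{-3/2}$, there is a positive root, and almost every solution
fails to converge as before. For $\delta=32n^{-3/2}$, the mixing time in actor
units is at most $192/\sqrt n$, which tends to zero. This is consistent with
the theorems of \cite{Pry}, where the model is fixed. It shows that a small
ratio of mixing time to policy timescale does not by itself exclude persistent
oscillations that are absent from the reduced system.
\end{remark}

\section{Discussion}

Three scales govern a population with frozen mixing time $T$. The policy
changes appreciably during one mixing time at speed $T^{-1}$. The guarantees of
mixing on the frozen timescale and of tracking are lost earlier, at speed
$T^{-3/2}$. The guarantee of convergence for the average-reward system
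\eqref{eq:main} is lost when the learning rate, measured per unit of population
or critic time, reaches $T^{-2}$. The last two scales have the same origin,
because the policy gradient can be as large as $\sqrt T$.

The lower bounds in Theorem~\ref{thm:law} use prescribed policy paths, as the
pathwise hypothesis itself does, and they do not identify the constants in the
exponents. Theorem~\ref{thm:reduction} concerns mean dynamics with a
synchronous tabular critic. Sampling noise, critic approximation and critic
updates weighted by $\mu$ are outside its scope.

One further question connects the two theorems. A very large initial critic
makes the actor fast. Since the critic is propagated by the chain along the
reversed policy path, a fast actor could in turn slow the decay of the critic
by the factors in Theorem~\ref{thm:law}. Our bound on the initial residual
excludes this feedback. We do not know whether it can sustain itself, and hence
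whether convergence from \emph{all} initial data requires a separation of
timescales that is more than polynomial in $T$.

\end{document}
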